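# Landscape-independent power laws for simulated annealing with energy differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider serial update annealing of $N$ variables with $M$ values each, in which a uniformly proposed single-site change is accepted with a probability that depends only on the time and on the energy difference. For given $M,N\geqslant 2$ we construct such a rule that converges, for every energy function, to the uniform distribution on the ground states at the rate $n^{-\alpha}$, with $1/\alpha=NM^{N^2}$. Only the prefactor depends on the energy function. Conversely, for large $N$, a rule that has this limit for every energy function cannot have a common exponent above $M^{-cN^2}$, where $c>0$ is an absolute constant. When both $M$ and $N$ tend to infinity, the optimal exponent is $M^{-(1+o(1))N^2}$.

## 1. Introduction

Simulated annealing with the Gibbs factor finds the ground states of a finite system, provided that the cooling is slow enough [8]. With the best schedules, the probability of failure after $n$ steps decreases as a power of $n$. The exponent is the ratio of an excitation energy to a barrier height; see Catoni [4] and, for more general chains, Trouvé [12]. Even for a fixed number of variables, it can be made arbitrarily small by a suitable choice of the landscape.

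Gielis and Maes [7] found a serial update dynamics without this defect. They replaced the Gibbs weight of a configuration $\sigma$ by $(1+\beta_nU(\sigma))^{-2}$. For $N$ variables, their estimate (22) gives convergence to the uniform distribution on the ground states with any exponent below $1/(2N+1)$, whatever the barriers. However, the energy has to be normalized so that $\min U=0$. To avoid this, they went on to consider rules that use only energy differences, in the spirit of Tsallis and Stariolo [13]. For one of these (their example 5) they could not identify the limit. The other (their example 6) is a small perturbation of the Gibbs rule.

This leaves a natural question. Can a rule that sees only energy differences have an exponent that is independent of the landscape and, if so, how large can that exponent be?

The closest result we know is due to Rubenthaler, Rydén and Wiktorsson [10]. They obtained the rate $n^{-1/3}\log n$ for a rule of Tsallis type, but under a two-sided Doeblin condition on the proposals, which excludes serial updates. For local moves, Nishimori and Inoue [9] proved weak ergodicity of the Tsallis rule, which does not determine its limit. General acceptance probabilities were studied by Anily and Federgruen [3], and those satisfying detailed balance were classified by Schuur [11]. Catoni [5] improved on the exponent of classical annealing by increasing transformations of the energy, which use its values and not only its differences.

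In this paper we show that the answer is yes. We determine the order of magnitude of the logarithm of the best exponent for large $N$, and its leading constant when the number $M$ of values of a variable is also large. The time dependence of the rule is arbitrary, and neither continuity nor detailed balance is assumed. These results are stated in section 2.

In section 3 we explain why the familiar rules fail, and we introduce the building blocks of the new one. Each block admits only a few energy differences and rounds them in an order-preserving way.

Section 4 contains a crossing argument that limits the speed of any rule. The proofs of the theorems follow in section 5. They use three combinatorial lemmas, which are proved in the appendix.

## 2. Definitions and main results

Let $M,N\geqslant2$, $\Omega_0=\{0,\dots,M-1\}$ and $\Omega=\Omega_0^N$. Two points of a product set are neighbours when they differ in exactly one coordinate. We write
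$$S=M^N,\qquad \nu=N(M-1)$$
for the number of configurations and the number of neighbours of each.

An energy function is any $U:\Omega\to\mathbb R$. Its set of absolute minima is $\Omega(U)$, and $\mu_{\min}$ is the uniform distribution on $\Omega(U)$. The variational distance is $\mathrm{var}(\mu,\mu')=\frac12\sum_\sigma|\mu(\sigma)-\mu'(\sigma)|$.

A *rule* is a sequence of functions $a_n:\mathbb R\to[0,1]$, $n=1,2,\dots$. It may depend on $M$ and $N$, but not on $U$. Given $U$, it defines a Markov chain $\sigma_n$ that jumps from $\sigma_{n-1}=\eta$ to a neighbour $\sigma$ with probability
$$P_n(\sigma|\eta)=\frac1\nu\,a_n\big(U(\sigma)-U(\eta)\big)\tag{1}$$
and otherwise stays at $\eta$. We denote by $\mathbb P_{s,\eta}$ the law of the chain started in $\eta$ at time $s$, and by $P^{s,n}(\cdot|\eta)$ its distribution at time $n$.

The first requirement is strong ergodicity with the limit sought in [7].

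**Definition 1.** *A rule is called correct if, for every $U$, $s$ and $\eta$,*
$$\lim_{n\uparrow\infty}\mathrm{var}\big(P^{s,n}(\cdot|\eta),\mu_{\min}\big)=0 .$$

**Definition 2.** *A rule has exponent $\alpha>0$ if it is correct and if for every $U$ there is a constant $C(U)<\infty$ such that, for all $\eta$ and $n\geqslant1$,*
$$\mathbb P_{0,\eta}\big(\sigma_n\notin\Omega(U)\big)\leqslant C(U)\,n^{-\alpha}.$$
*The supremum of the exponents of all rules is denoted by $\alpha(M,N)$.*

Our first result says that $\alpha(M,N)$ is positive.

**Theorem 1.** *Let $M,N\geqslant2$ and $K=NM^{N^2}$. There is a rule such that, for every $U$ and $s$, there exists $C=C(U,s)<\infty$ with*
$$\mathrm{var}\big(P^{s,n}(\cdot|\eta),\mu_{\min}\big)\leqslant C\,n^{-1/K}\tag{2}$$
*for all $\eta$ and all $n>s$.*

The number $K$ is far larger than the number of configurations. The second result shows that this cannot be avoided. Put
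$$\theta_2=\theta_3=\frac14,\qquad\theta_M=\frac{\log\lfloor M/2\rfloor}{\log M}\quad\text{for }M\geqslant4 .$$
Then $\theta_M\geqslant1/4$ for all $M$, and $\theta_M\to1$ as $M\to\infty$.

**Theorem 2.** *There are absolute constants $C_0$ and $N_0$ with the following property. If $M\geqslant2$, $N\geqslant N_0$ and a rule has exponent $\alpha$, then*
$$\alpha\leqslant M^{-\theta_MN^2+C_0N\log N}.\tag{3}$$
*This remains true when definitions 1 and 2 are imposed only for integer-valued $U$.*

Together, the theorems give, for $N\geqslant N_0$,
$$\theta_M-C_0\frac{\log N}{N}\;\leqslant\;\frac{\log(1/\alpha(M,N))}{N^2\log M}\;\leqslant\;1+\frac{\log_2N}{N^2}.\tag{4}$$
For Ising spins this means $\alpha(2,N)=2^{-\Theta(N^2)}$. When $M$ and $N$ both tend to infinity, at any relative speed,
$$\alpha(M,N)=|\Omega|^{-(1+o(1))N}.$$

**Remark 1.** The exponent is so small because the rule sees only differences, and not because $\min U$ is unknown. If the acceptance probability may depend on both $U(\eta)$ and $U(\sigma)$, the same construction gives (2) with $K=N+1$. This is explained after the proof of theorem 1.

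**Remark 2.** For fixed $M$, the two sides of (4) do not meet, and we do not determine the leading constant. The proof of theorem 2 uses energy functions with many ground states, together with the convergence to $\mu_{\min}$. It does not cover rules that need only work when the minimum is unique. Theorem 1 is asymptotic, and its proof gives a prefactor that is too large for practical use.

## 3. Simulated annealing with energy differences

**Example 1.** The Metropolis rule is $a_n(\Delta)=\min\{1,\mathrm e^{-\beta_n\Delta}\}$. Rules of Tsallis type have the form $a_n(\Delta)=(1+\beta_n\max\{\Delta,0\})^{-\lambda_n}$. For $M=2$, examples 2, 5 and 6 of [7] are also of the form (1). (For $M>2$ those examples are normalized over all the values of one variable, and fall outside (1).) In all these cases $a_n$ is non-increasing, so the next theorem applies for every choice of the non-negative parameters.

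**Theorem 3.** *Let $N\geqslant4$. Suppose that for every integer $h\geqslant1$ there is $\kappa_h>0$ such that $a_n(-h)\geqslant\kappa_ha_n(1)$ for all large $n$. Then the rule has no exponent $\alpha>0$.*

For the Gibbs rule with increasing $\beta_n$, a statement of this kind is theorem 4 of [7]. By theorem 3, a rule with an exponent must at times strongly prefer an uphill move to some downhill move. We now describe the acceptance functions from which we build such a rule.

**Example 2.** Let $\mathcal L=\{z\in\mathbb Z^N:\|z\|_1\leqslant S\}$. For $v\in\mathbb R^N$, let $\gamma(v)$ be the minimum of $1$ and the non-zero numbers $|z\cdot v|$, $z\in\mathcal L$. By lemma A1 we can fix $g=g(v)\in\mathbb R^N$ with $\|g\|_\infty\leqslant NS^{N-1}$ such that, for $z\in\mathcal L$,
$$z\cdot v=0\ \Rightarrow\ z\cdot g=0,\qquad z\cdot v>0\ \Rightarrow\ z\cdot g\geqslant1 .\tag{5}$$
This kind of sign-preserving rounding is known from the work of Frank and Tardos [6].

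Fix an integer $r\geqslant1$, the precision, and set $\delta_r(v)=\gamma(v)/(rS)$. We call $\Delta\in\mathbb R$ *open* if
$$|\Delta-e\cdot v|<\delta_r(v)$$
for one of the $2N$ signed coordinate vectors $e$. We then put $\phi(\Delta)=e\cdot g$. If $e'$ is another admissible choice, then $|(e-e')\cdot v|<\gamma(v)$, so $(e-e')\cdot v=0$ and hence $e\cdot g=e'\cdot g$. Thus $\phi$ is well defined, and it is odd.

For $0<\epsilon<1$, the *probe* $(v,r,\epsilon)$ is the acceptance function
$$a(\Delta)=\begin{cases}\frac12\,\epsilon^{\max\{\phi(\Delta),0\}}&\text{if $\Delta$ is open}\\[2pt] 0&\text{otherwise.}\end{cases}\tag{6}$$

Given $U$, an edge of $\Omega$ is open if its energy difference is open. The connected components of the graph of open edges are called clusters. We say that $r$ *resolves* $U$ if every non-zero difference of two values of $U$ has its modulus in $[1/r,r]$. For fixed $U$, this holds for all large $r$.

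The essential property of a probe is that it respects the order of the energies, even if $v$ has nothing to do with $U$.

**Lemma 1.** *Suppose that $r$ resolves $U$. For every $v$ there is a function $H:\Omega\to[0,K-1]$ such that*
$$H(\sigma)-H(\eta)=\phi\big(U(\sigma)-U(\eta)\big)$$
*on every open edge. In each cluster, $H=0$ at the points where $U$ attains its minimum over the cluster, and $H\geqslant1$ at the other points.*

**Proof.** Take a path of at most $S$ open edges from $\eta$ to $\sigma$, and let $z\in\mathcal L$ be the sum of the corresponding vectors $e$. The sum of $\phi$ along the path is $z\cdot g$, and
$$|U(\sigma)-U(\eta)-z\cdot v|<\gamma(v)/r .$$
If $U(\sigma)=U(\eta)$, this forces $z\cdot v=0$, so that $z\cdot g=0$. If $U(\sigma)>U(\eta)$, the difference is at least $1/r$, so that $z\cdot v>0$ and $z\cdot g\geqslant1$.

In particular, $\phi$ sums to zero around every simple open cycle. It is therefore the gradient of a function $H$, which we normalize to have minimum $0$ on each cluster. The two cases above give the last assertion. Finally, $H\leqslant(S-1)NS^{N-1}\leqslant K-1$. □

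Let $Q$ be the transition matrix of the probe. Let $\Pi_v(\cdot|\eta)$ be the uniform distribution on the points of lowest energy in the cluster of $\eta$. Notice that $\mu_{\min}\Pi_v=\mu_{\min}$.

**Lemma 2.** *Suppose that $r$ resolves $U$. Then, for all $t\geqslant0$ and all $\eta$,*
$$\mathrm{var}(\mu_{\min}Q^t,\mu_{\min})\leqslant2S\epsilon,\tag{7}$$
$$\mathrm{var}\big(Q^t(\cdot|\eta),\Pi_v(\cdot|\eta)\big)\leqslant S\epsilon+S\epsilon^{-K}\exp\Big(-\frac{t\,\epsilon^{K-1}}{2\nu S^2}\Big).\tag{8}$$

**Proof.** By lemma 1, on the cluster of $\eta$ the matrix $Q$ is reversible for the distribution $\pi$ proportional to $\epsilon^H$, and $\mathrm{var}(\pi,\Pi_v(\cdot|\eta))\leqslant S\epsilon$. Hence $\mu_{\min}=\mu_{\min}\Pi_v$ is within $S\epsilon$ of a $Q$-invariant distribution, which gives (7).

On an open edge of the cluster, $\pi(\sigma)Q(\sigma'|\sigma)\geqslant\epsilon^{K-1}/(2\nu S)$. By the Cauchy–Schwarz inequality along simple paths, the variance of a function $f$ under $\pi$ is at most $S\sum(f(\sigma)-f(\sigma'))^2$, the sum being over these edges. So the spectral gap is at least $\lambda=\epsilon^{K-1}/(2\nu S^2)$. The factor $\frac12$ in (6) makes the spectrum non-negative. Therefore
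$$\mathrm{var}(Q^t(\cdot|\eta),\pi)\leqslant\pi(\eta)^{-1/2}\mathrm e^{-\lambda t}\leqslant S\epsilon^{-K}\mathrm e^{-\lambda t},$$
and (8) follows. □

## 4. A crossing argument

We now consider an arbitrary rule. When two wells of different depth face each other, the rule has to empty the shallower one faster than the deeper one, by a factor $n^\alpha$. Repeating this comparison bounds the number of depths that the rule can tell apart. The argument needs wells that the rule cannot prevent the chain from entering.

A *barrier* consists of a partition of $\Omega$ into five non-empty sets
$$T^-,\quad\Lambda^-,\quad Z,\quad\Lambda^+,\quad T^+$$
and an integer-valued function $V$ on $\Lambda^-\cup Z\cup\Lambda^+$. We require that neighbours lie in the same set or in consecutive sets, that $V=0$ on the two *shores* $\Lambda^\pm$, and that $V>0$ on $Z$.

Choose one of the two sides. Write $T,\Lambda$ for its sets and $\Lambda'$ for the opposite shore. A *well of depth $h$* on this side is a function $W:T\to\{-h,\dots,-1\}$ whose *bottom* $G=\{W=-h\}$ is not empty.

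Suppose that $U$ agrees with $V$ and $W$ on their domains. Up to the hitting time of $\Lambda'$, the law of the chain started in $T\cup\Lambda\cup Z$ does not depend on the remaining values of $U$. We say that the well *captures* if there is $\kappa>0$ such that
$$\mathbb P_{s,\eta}(\text{the chain hits }G\text{ before }\Lambda')\geqslant\kappa$$
for all $\eta\in\Lambda$ and all large $s$.

**Lemma 3.** *Suppose that the rule has exponent $\alpha$. If some barrier admits, on each side, a capturing well of every depth $h=1,\dots,B$, then $(B-2)\alpha\leqslant1$.*

**Proof.** Choose a capturing well $W_h$ of depth $h$, with bottom $G_h$, on the plus side for even $h$ and on the minus side for odd $h$. Define
$$e_h(n)=\sum_{\eta\in G_h}\mathbb P_{n,\eta}(\text{after time $n$, the chain hits the opposite shore before it visits }G_h).$$
This number depends on $V$ and $W_h$, but not on the well on the other side. Since $e_h(n)\leqslant S$,
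$$\lambda_h=\inf\Big\{\lambda\geqslant0:\sum_{n\geqslant1}n^{-\lambda}e_h(n)<\infty\Big\}$$
lies in $[0,1]$.

For $2\leqslant h\leqslant B$, let $U_h$ be composed of $V$, $W_h$ and $W_{h-1}$. Then $\Omega(U_h)=G_h$. Run the chain for $U_h$ from time $0$. Call $n$ a *departure from $G_h$* if $\sigma_n\in G_h$ and the next visit to $G_h\cup G_{h-1}$ takes place in $G_{h-1}$. Departures from $G_{h-1}$ are defined symmetrically.

By correctness, each point of $G_h$ has probability at least $1/(2S)$ at large times. Since $W_{h-1}$ captures, a large $n$ is a departure from $G_h$ with probability at least $\kappa e_h(n)/(2S)$. On the other hand, a passage from $G_{h-1}$ to $G_h$ has to meet the shore opposite to $G_{h-1}$. By definition 2, $n$ is therefore a departure from $G_{h-1}$ with probability at most $Cn^{-\alpha}e_{h-1}(n)$.

The two kinds of departure alternate. So, for $\lambda\geqslant0$, the sum of $n^{-\lambda}$ over the departures $n\geqslant1$ from $G_h$ exceeds the corresponding sum for $G_{h-1}$ by at most $1$. Taking expectations, we obtain
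$$\sum_nn^{-\lambda-\alpha}e_{h-1}(n)<\infty\quad\Longrightarrow\quad\sum_nn^{-\lambda}e_h(n)<\infty .\tag{9}$$

Next, start the chain for $U_h$ in $G_{h-1}$ at time $s$. By correctness it reaches $G_h$ almost surely, so there is a departure from $G_{h-1}$. Hence $\sum_{n\geqslant s}e_{h-1}(n)\geqslant1$ for every $s$. This shows that $\sum_ne_h(n)=\infty$ for all $h\leqslant B-1$.

Now let $2\leqslant h\leqslant B-1$. Taking $\lambda=0$ in (9) gives $\lambda_{h-1}\geqslant\alpha$. Taking any $\lambda>\lambda_{h-1}-\alpha$ then gives $\lambda_h\leqslant\lambda_{h-1}-\alpha$. Summing over $h$ proves the lemma. □

Two more notions will provide many capturing wells.

A positive integer $b$ is a *toll* of the barrier if every path from $\Lambda^-$ to $\Lambda^+$ contains an edge, with both ends in $Z$, along which $V$ changes by $\pm b$.

A *slide* of length $L$ is a sequence of disjoint non-empty sets $D_0,\dots,D_L$ with two properties. Each point of $D_j$, $j<L$, has a neighbour in $D_{j+1}$; and no edge joins $D_i$ to $D_j$ when $|i-j|\geqslant2$.

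The idea of the next lemma is that the chain can cross the barrier only if the rule admits all the tolls, and this also moves the chain down a slide whose steps are tolls.

**Lemma 4.** *Suppose that the rule is correct. Let $D_0,\dots,D_L$, $L\geqslant1$, be a slide with $D_0=\Lambda$ and $D_1,\dots,D_L\subset T$. Let $b_1,\dots,b_L$ be tolls, not necessarily distinct, with sum $h$. Put $W=-(b_1+\dots+b_j)$ on $D_j$ for $j\geqslant1$, and $W=-h$ on the rest of $T$. Then the well $W$ captures.*

**Proof.** We first test the rule on some simpler energy functions.

For $b\in\{b_1,\dots,b_L\}$, take the energy that equals $b$ when $\sigma(1)\neq0$ and vanishes otherwise. Start at time $0$ with $\sigma_0(1)\ne0$, and let $u_n=u_n(b)$ be the probability that $\sigma_n(1)\neq0$. Then
$$u_n=\Big(1-\frac{a_n(-b)}\nu\Big)u_{n-1}+\frac{a_n(b)}N(1-u_{n-1}).$$
Correctness gives $u_n\to0$. Since $u_0=1$ and $\nu\geqslant2$, it follows that $\sum_na_n(-b)=\infty$. Also, for large $n$,
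$$a_n(b)\leqslant2N\Big[u_n-\Big(1-\frac{a_n(-b)}\nu\Big)u_{n-1}\Big].\tag{10}$$

Next, let $U^0$ be the extension of $V$ by zero. Run its chain from some configuration at time $0$, and let $w_n$ be the probability of $Z$ at time $n$. Then $w_n\to0$. Each point of $\Lambda$ is a ground state of $U^0$, and so has probability at least $1/(2S)$ at large times. Put
$$\rho_s=\sup_{n\geqslant s}\max\{w_n,u_n(b_1),\dots,u_n(b_L)\},$$
so that $\rho_s\to0$.

We return to the well $W$. Fix $0\leqslant l<L$ and start the chain in a point of $D_l$ at a large time $s$. Let $\tau$ be the hitting time of $D_{l+1}\cup G\cup\Lambda'$. Before $\tau$, the chain stays in $Z\cup D_0\cup\dots\cup D_l$. For $0\leqslant j\leqslant l$ define
$$p_j(n)=\mathbb P\big(\tau>n,\ \sigma_n\in Z\cup D_0\cup\dots\cup D_{j-1}\big),\qquad\bar p_j=\sup_{n\geqslant s}p_j(n),$$
where for $j=0$ the union is just $Z$. We show that these probabilities are small.

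Decomposing according to the last visit to $\Lambda$ gives
$$p_0(n)\leqslant\sum_{i=s}^{n-1}\sum_{\xi\in\Lambda}\mathbb P_{i,\xi}(\sigma_{i+1},\dots,\sigma_n\in Z).$$
The terms on the right depend on the energy only through $V$. The same decomposition for $U^0$ shows that $w_n$ is at least $1/(2S)$ times this sum. Hence $\bar p_0\leqslant2S\rho_s$.

Let $1\leqslant j\leqslant l$. Before $\tau$, the set that defines $p_j$ can only be entered by a step from $D_j$ to $D_{j-1}$, which raises the energy by $b_j$. From each point of $D_{j-1}$, the set is left at step $n$ with probability at least $a_n(-b_j)/\nu$. So
$$p_j(n)\leqslant p_j(n-1)+a_n(b_j)-\frac{a_n(-b_j)}\nu\big(p_j(n-1)-p_{j-1}(n-1)\big).$$
By (10), the numbers $y_n=p_j(n)-2Nu_n(b_j)-\bar p_{j-1}$ satisfy
$$y_n\leqslant\Big(1-\frac{a_n(-b_j)}\nu\Big)y_{n-1}.$$
Since $y_s\leqslant0$, they are all non-positive. Thus $\bar p_j\leqslant\bar p_{j-1}+2N\rho_s$, and
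$$\bar p_l\leqslant(2S+2NL)\rho_s.\tag{11}$$

Now put $b=b_{l+1}$, and let $t$ be the first time at which $\sum_{s<n\leqslant t}a_n(-b)\geqslant1$. This sum is at most $2$, and summing (10) gives $\sum_{s<n\leqslant t}a_n(b)\leqslant4N\rho_s$. Because $b$ is a toll, the chain can reach $\Lambda'$ only after a move from a point of $Z$ with energy difference $\pm b$. Therefore
$$\mathbb P(\tau\leqslant t,\ \sigma_\tau\in\Lambda')\leqslant\bar p_0\sum_{s<n\leqslant t}\big(a_n(b)+a_n(-b)\big)\leqslant2S\rho_s(2+4N\rho_s).\tag{12}$$

Let $\chi=\mathbb P(\tau\leqslant t,\ \sigma_\tau\in D_{l+1}\cup G)$. For large $s$, (11) and (12) imply
$$\mathbb P(\tau>n,\ \sigma_n\in D_l)\geqslant\tfrac12-\chi\qquad\text{for }s\leqslant n<t.$$
From $D_l$, the chain moves to $D_{l+1}$ at step $n$ with probability at least $a_n(-b)/\nu$. Summing over $s<n\leqslant t$, we find $\chi\geqslant(\frac12-\chi)/\nu$, that is, $\chi\geqslant1/(2\nu+2)$.

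This holds for every $l<L$, every starting point in $D_l$ and every large $s$. Since $D_L\subset G$, the strong Markov property shows that $W$ captures, with $\kappa=(2\nu+2)^{-L}$. □

## 5. Proofs

**Proof of theorem 1.** For each $r$, compactness provides a finite set $\mathcal V_r\subset\mathbb R^N$ such that the open cubes
$$\{w:\|w-v\|_\infty<\delta_r(v)\},\qquad v\in\mathcal V_r,$$
cover $[-r,r]^N$. A *sweep* is the product of the kernels $\Pi_v$, $v\in\mathcal V_r$, in some fixed order.

Suppose that $r$ resolves $U$, and fix $\sigma^*\in\Omega(U)$. Any $\eta$ is joined to $\sigma^*$ by a path of at most $N$ edges. The energy differences along this path, padded with zeros, form a point of $[-r,r]^N$. Hence $\eta$ and $\sigma^*$ lie in the same cluster for some $v\in\mathcal V_r$.

Consider a trajectory of the kernels $\Pi_v$ that stays where it is whenever this has positive probability. Each of its moves strictly lowers the energy. By the previous paragraph, it cannot stay at a point outside $\Omega(U)$ during a whole sweep. After $S-1$ sweeps it is therefore in $\Omega(U)$. During one more sweep it can jump to $\sigma^*$ and remain there.

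All non-zero entries of $\Pi_v$ are at least $1/S$. So $S$ sweeps lead from any point to $\sigma^*$ with probability at least $S^{-S|\mathcal V_r|}$, and they contract the variational distance by the factor $1-S^{-S|\mathcal V_r|}$. By repeating them we obtain a list of $J_r$ elements of $\mathcal V_r$ for which the product of the kernels $\Pi_v$ contracts by the factor $\frac14$. This list does not depend on $U$, and it works whenever $r$ resolves $U$.

We can now define the rule. The $j$th epoch consists of the times $2^j<n\leqslant2^{j+1}$. Let $r(j)$ be the largest $r\leqslant j$ with $J_r\leqslant j$. It exists for large $j$ and tends to infinity; at the finitely many earlier times we put $a_n=\frac12$. Set
$$\epsilon_j=j^{-1}2^{-j/K}.$$
Divide the epoch into $J_{r(j)}$ intervals, each of length at least $\lfloor2^j/j\rfloor$. On these intervals use the probes $(v,r(j),\epsilon_j)$, with $v$ running through the list for $r(j)$.

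Fix $U$, $s$ and $\eta$, and let $E_j$ be the variational distance between $\mu_{\min}$ and the distribution at time $2^j$. For large $j$, $r(j)$ resolves $U$. The length $t$ of each interval satisfies
$$t\epsilon_j^{K-1}\geqslant\frac{2^{j/K}}{2j^K},$$
so the right-hand side of (8) is at most $2S\epsilon_j$ for large $j$. We replace the at most $j$ intervals one by one by their kernels $\Pi_v$, which leave $\mu_{\min}$ invariant. This gives
$$E_{j+1}\leqslant\tfrac14E_j+2Sj\epsilon_j=\tfrac14E_j+2S\,2^{-j/K}.$$
Hence $E_j\leqslant C2^{-j/K}$. By (7), the distance at any time in the $j$th epoch is at most $E_j+2Sj\epsilon_j$. This proves (2). □

If strictly positive acceptance probabilities are wanted, one can add $1/(2n^2)$ to $a_n$. The extra error in the $j$th epoch is at most $2^{-j}$.

For the claim in remark 1, let a probe consist of at most $N+1$ of the intervals $[i/r,(i+1)/r)\subset[-r,r)$, $i\in\mathbb Z$. A move is open when both energies lie in chosen intervals, and $\phi$ is the difference of the ranks of these intervals among the chosen ones. For large $r$, the values of $U$ lie in $[-r,r)$ and in distinct intervals. Lemma 1 then holds with $K=N+1$, and every path of at most $N$ edges is open for some probe. The rest of the proof is unchanged.

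**Proof of theorem 2.** Let $c=O(\log N)$ be the integer of lemma A3. Put $d=N-c$ and $R=c+2$. Take $k=\lfloor d/2\rfloor$ when $M\leqslant3$ and $k=d$ when $M\geqslant4$, and set
$$q=k-2R-2 .$$
This is positive for large $N$. Choose disjoint sets $A^-,A^+\subset\Omega_0$ with $\lfloor M/2\rfloor$ elements each, and define
$$X^\pm=(A^\pm)^k\times\Omega_0^{d-k},\qquad m=\big\lfloor|X^+|/q\big\rfloor+1 .$$

We first construct the barrier. Write $\sigma=(\xi,x)\in\Omega_0^c\times\Omega_0^d$, let $|\xi|$ be the number of non-zero coordinates of $\xi$, and put
$$\ell^\pm(\sigma)=|\xi|+\mathrm{dist}(x,X^\pm),$$
where dist is the Hamming distance. These functions change by at most $1$ along an edge, and $\ell^-+\ell^+\geqslant k=2R+q+2$. We therefore obtain a barrier by taking
$$T^\pm=\{\ell^\pm<R\},\qquad\Lambda^\pm=\{\ell^\pm=R\},\qquad Z=\{\ell^->R,\ \ell^+>R\}$$
and, on $Z$,
$$V=1+\sum_{i=1}^qm^{i-1}\,\mathbf 1\{\ell^->R+i\}.$$

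On $\Lambda^+$ we have $\ell^-\geqslant R+q+2$. So, for $1\leqslant i\leqslant q$, every path between the shores contains an edge joining $\{\ell^-=R+i\}$ to $\{\ell^-=R+i+1\}$. Both ends of this edge have $\ell^+\geqslant R+1$, and hence lie in $Z$. Thus $1,m,\dots,m^{q-1}$ are tolls.

Next we construct a slide on either side, dropping the sign. Let
$$F=\{(\xi,x):\ \xi=0\ \text{ or }\ \mathrm{dist}(x,X)\geqslant2\}$$
and
$$D_j=F\cap\{\ell=R-j\},\qquad0\leqslant j\leqslant R .$$
Since $|\xi|\leqslant R-2$, we have $D_0=\Lambda$. Also $D_R=\{0\}\times X$. From a point of $D_j$, $j<R$, we reach $D_{j+1}$ by setting a non-zero coordinate of $\xi$ to zero or, when $\xi=0$, by moving $x$ one step towards $X$. So $D_0,\dots,D_R$ is a slide.

Continue it with the slide of lemma A3, which starts at $D_R$. The points of the later sets have $x\in X$ and $\xi\neq0$, so they lie in $T\setminus F$. If such a point has a neighbour $(\xi',x')\in F$, then $\mathrm{dist}(x',X)\leqslant1$. This forces $\xi'=0$ and $x'=x$, so the neighbour lies in $D_R$. The concatenation is therefore a slide, and its length is at least $|X|$.

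Let $1\leqslant h\leqslant m^q-1$. The expansion of $h$ in base $m$ writes it as a sum of $L\leqslant q(m-1)\leqslant|X|$ tolls. Lemma 4, applied to $D_0,\dots,D_L$, gives a capturing well of depth $h$ on each side. By lemma 3,
$$(m^q-3)\,\alpha\leqslant1.\tag{13}$$

It remains to estimate $m^q$, using $m\geqslant|X|/N$. When $M\leqslant3$, we have $|X|\geqslant M^{d/2}$ and $q=N/2-O(\log N)$. When $M\geqslant4$, we have $|X|=M^{\theta_Md}$ and $q=N-O(\log N)$. In both cases
$$\log_Mm^q\geqslant q\big(\log_M|X|-\log_2N\big)\geqslant\theta_MN^2-O(N\log N),$$
with absolute implied constants. Together with (13), this gives (3). All energy functions used here and in lemmas 3 and 4 are integer-valued. □

**Proof of theorem 3.** Suppose that the rule has exponent $\alpha>0$. Let $T^-,\Lambda^-,Z,\Lambda^+,T^+$ be the sets on which exactly $0,1,2,3,4$ of the first four variables are non-zero. Put $V=1$ on $Z$.

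On either side, consider the constant well $W=-h$. Since $\Lambda$ contains no ground state, the chain leaves it almost surely. From any point of $\Lambda$, step $n$ leads into $T$ with probability at least $a_n(-h)/\nu$, and into $Z$ with probability at most $a_n(1)$. So the well captures, with $\kappa=\kappa_h/(\kappa_h+\nu)$. Lemma 3 now gives $(B-2)\alpha\leqslant1$ for every $B$, a contradiction. □

## Appendix

Frank and Tardos [6] obtain a rounding like (5) in polynomial time, with a larger bound. We need only existence, which follows from a standard vertex argument.

**Lemma A1.** *For every $v\in\mathbb R^N$ there is $g\in\mathbb R^N$ satisfying (5) with $\|g\|_\infty\leqslant NS^{N-1}$.*

**Proof.** The conditions (5) define a polyhedron, which contains $v/\gamma(v)$. It contains no line, because each coordinate vector or its negative occurs among the constraints. So it has a vertex $g$. This vertex solves $Ag=y$, where $y\in\{0,1\}^N$ and $A$ is an invertible matrix with rows in $\mathcal L$. We have $|\det A|\geqslant1$, and by Hadamard's inequality every cofactor has modulus at most $S^{N-1}$. Cramer's rule gives the bound. □

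A *box* is a product of at most $N$ non-empty subsets of $\Omega_0$. A path is *induced* if its points are distinct and only consecutive ones are neighbours. Long induced paths in boxes are known as snakes; see Abbott and Dierker [1]. We include a short construction that is uniform in $M$. Let $c_0=O(\log N)$ be the least positive integer such that
$$17N(c_0+1)^2\leqslant2^{c_0-1}.$$

**Lemma A2.** *For every box $X$, the set $\Omega_0^{c_0}\times X$ contains an induced path with at least $|X|$ points, starting at any prescribed point.*

**Proof.** By induction on the number of factors, $X$ has a Hamiltonian path $x_1,\dots,x_{|X|}$. Choose $\xi_0,\dots,\xi_{|X|}$ independently and uniformly in $\Omega_0^{c_0}$. Let $\Gamma_i$ be the set of the $c_0+1$ words, not necessarily distinct, that arise when $\xi_{i-1}$ is overwritten by $\xi_i$ from left to right. Each of these words is uniformly distributed.

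For every pair of neighbours $x_i,x_j$ with $|i-j|\geqslant2$, consider the event $\Gamma_i\cap\Gamma_j\neq\emptyset$. The two sets are independent, so this event has probability at most $p=(c_0+1)^2M^{-c_0}$. It shares one of the variables $\xi$ with at most $6NM$ of these events, itself included.

The Lovász local lemma [2] says that finitely many events of probability at most $p$ can all be avoided if each is mutually independent of all but $D$ of the others and $\mathrm ep(D+1)\leqslant1$. It applies here, because
$$6\mathrm eNMp\leqslant17N(c_0+1)^22^{1-c_0}\leqslant1 .$$

Fix a choice that avoids all the events. The set $\bigcup_i\Gamma_i\times\{x_i\}$ is connected, and each edge between two of its points changes $i$ by at most $1$. A shortest path in this set from $i=1$ to $i=|X|$ is induced and has at least $|X|$ points. Permuting the values in each coordinate moves its starting point to any prescribed point. □

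**Lemma A3.** *Let $N\geqslant4$, $c_1=\lceil\log_2(3N+2)\rceil$ and $c=2c_0+c_1+7$. For every box $X$, the set $\Omega_0^c\times X$ contains a slide of length at least $|X|$ whose first set is $\{0\}\times X$.*

**Proof.** Let $X$ have $d$ factors, and fix $o\in X$. The slide will first lead every $x\in X$ to $o$, in the same number of steps, and then follow a snake. Of the $c$ auxiliary coordinates, one is a spare bit, six are flags, $c_0+c_1$ form a clock, and $c_0$ are reserved for the snake.

For $1\leqslant i\leqslant d$, define a map $\psi_i$ on the points $w=(\beta,x)\in\{0,1\}\times X$ as follows. If $x(i)\neq o(i)$, it replaces $x(i)$ by $o(i)$, and we say that $w$ has $i$-type $2$. Otherwise it flips the bit $\beta$, and we say that $w$ has $i$-type $\beta$. In both cases $\psi_i(w)$ is a neighbour of $w$ with a different $i$-type.

Let $f_i(w)\in\{0,1\}^6$ be the coordinate vector that encodes the parity of $i$ and the $i$-type of $w$. Starting from $X_0=\{0\}\times X$, put $X_i=\psi_i(X_{i-1})$. Define $Y_{3i}=\{0\}\times X_i$ for $0\leqslant i\leqslant d$ and, for $1\leqslant i\leqslant d$,
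$$Y_{3i-2}=\{(f_i(w),w):w\in X_{i-1}\},\qquad Y_{3i-1}=\{(f_i(w),\psi_i(w)):w\in X_{i-1}\}.$$
Each point of $Y_t$, $t<3d$, has a neighbour in $Y_{t+1}$. Moreover,
$$Y_t\cap Y_{t'}=\emptyset\qquad\text{when }1\leqslant|t-t'|\leqslant2.\tag{A1}$$
Indeed, the flags vanish exactly when $3$ divides $t$. They agree with the $i$-type of the point in $Y_{3i-2}$, but not in $Y_{3i-1}$. They record different parities in $Y_{3i-1}$ and $Y_{3i+1}$. Notice also that $Y_{3d}=\{0\}\times I\times\{o\}$ for some non-empty $I\subset\{0,1\}$.

Since $c_1\leqslant N$, lemma A2 applies to the box $\{0,1\}^{c_1}$. It gives an induced path $\omega_0=0,\omega_1,\dots,\omega_{3d+1}$ in the clock coordinates. Keeping the reserved coordinates equal to zero, set
$$D_{2t}=\{\omega_t\}\times Y_t\quad(0\leqslant t\leqslant3d),\qquad D_{2t+1}=\{\omega_t\}\times Y_{t+1}\quad(0\leqslant t<3d),$$
and $D_{6d+1}=\{\omega_{3d+1}\}\times Y_{3d}$.

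These sets are disjoint, and each point outside the last set has a neighbour in the next one. An edge that does not change the clock stays within some $D_{2t}\cup D_{2t+1}$. An edge that changes the clock goes from some $\omega_t$ to $\omega_{t+1}$ and fixes the other coordinates. By (A1), it joins $D_{2t+1}$ to $D_{2t+2}$ when $t<3d$. When $t=3d$, it joins $D_{6d}$ to $D_{6d+1}$. So $D_0,\dots,D_{6d+1}$ is a slide, and $D_0=\{0\}\times X$.

To continue, keep the clock at $\omega_{3d+1}$ and the flags at zero, and let the bit range over $I$. Let the pair formed by the reserved coordinates and $x$ follow the induced path of lemma A2 that starts at $(0,o)$. This adds at least $|X|-1$ sets. Among $D_0,\dots,D_{6d}$, only $D_{6d}$ has a clock value adjacent to $\omega_{3d+1}$, and it differs from the new sets in that pair as well. The extended sequence is therefore a slide, of length at least $|X|$. □
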